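# Unsupervised Spectral Learning of Smoothed Sparse PCFG with More States than Symbols

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a spectral algorithm that recovers a Probabilistic Context Free Grammar from unparsed sentences, even when it has far more non-terminals than terminal symbols. The target is an arbitrary sparse grammar that has been randomly perturbed: its start and emission weights are increased slightly, and each non-terminal receives a few light random rules. For perturbations that are inverse polynomial in the alphabet size, the algorithm recovers all parameters of a normal form in polynomial time, with high probability. If each of the $n$ non-terminals occurs in $O(\log n)$ rules, an alphabet of size $\exp(O((\log\log n)^2))$ is enough. The method works with Hankel matrices that separate the odd positions of a sentence from the even ones.

## 1 Introduction

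A Probabilistic Context Free Grammar (PCFG) generates a sentence together with a parse tree. An unsupervised learner sees only the sentence, and has to infer both the constituents and their labels. The task is hardest when the number $n$ of non-terminals exceeds the size $d$ of the alphabet, because the emission vectors are then linearly dependent. This *overcomplete* case arises naturally for grammars over characters or part-of-speech tags.

The usual tool is EM (Baker, 1979; Lari and Young, 1990). It has no global guarantee, and the underlying likelihood problem is NP-hard (Cohen and Smith, 2012). Clark and Fijalkow (2020) give a consistent estimator for a class of grammars in which every non-terminal has its own anchor word, which requires $d\ge n$. For layered grammars with random rules there are guarantees when the tree is fixed (Ren et al., 2026; Korchinski et al., 2026). Parley et al. (2026) predict, and test empirically, the sample complexity for varying trees when root labels are given.

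Spectral methods are efficient when the structure is known (Hsu et al., 2009; Cohen et al., 2012). For hidden trees, Hsu et al. (2012) find numerically that general PCFG are not identifiable. They give an algorithm for a subclass with $d\ge n$ in which the two children of a node are independent and identically distributed. Bailly et al. (2013) treat general weighted grammars (WCFG) by completing a Hankel matrix of unobserved bracketing statistics, and their experiments include models with more states than symbols. Their convex relaxation comes without a recovery guarantee, and they leave open whether a polynomial method can achieve identifiability.

The closest results to ours concern overcomplete hidden Markov models with sparse, well-conditioned transitions. Sharan et al. (2017) learn them when emissions are random and short cycles are rare. Bhaskara et al. (2019) learn them when emissions are randomly perturbed and $n$ is polynomial in $d$. Both use the fact that one hidden state makes past and future independent. No fixed cut of a sentence has this property when the tree is hidden.

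We prove a polynomial recovery guarantee for overcomplete PCFG in the smoothed sense of Spielman and Teng (2004). Start from any PCFG in which each non-terminal occurs in few rules. It may be recursive and ambiguous, and no rank, anchor or cycle condition is imposed. Perturb it by an amount $\rho$, as described in Section 2. If $n$ and $d$ satisfy the size condition (1) and $\rho\ge d^{-O(1)}$, then with high probability the non-terminals, rules and weights of the perturbed grammar can be recovered to accuracy $\varepsilon$ with $\mathrm{poly}(n,d,1/\varepsilon)$ sentences and operations. The size condition allows $n$ to be superpolynomial in $d$. To our knowledge this is the first polynomial guarantee for recovering recursive PCFG with hidden trees and $n>d$.

The main idea is to index a matrix by the odd and the even positions of a sentence. In a sparse grammar this matrix has low rank, although it sums over all trees. Moreover, many derivations made of random rules are determined by either half of their leaves, so they split off as rank-one summands. We extract these summands, and use them as probes to measure the arbitrary part of the grammar.

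The result has limits. It concerns the perturbed grammar, and the perturbation adds rules as well as changing weights. Dense grammars and constant-size alphabets are not covered. The exponents in the running time are large, and we report no experiments.

Section 2 defines the model. Section 3 introduces interleaved Hankel matrices. Section 4 gives the algorithm and the main theorem, and Section 5 its consequences. Proofs are in the appendix.

**Notation** Vectors and matrices are in bold, $\mathbf 1$ is the all-ones vector, and $\otimes$ is the Kronecker product. Norms are Euclidean or spectral unless marked. $\mathrm{Cat}_m$ is the number of binary trees with $m+1$ leaves. Running time counts arithmetic operations on real numbers.

## 2 Smoothed Sparse Grammars

### 2.1 PCFG in Classic Form

Let $V=\{1,\dots,n\}$ and $|\Sigma|=d$. A PCFG has start probabilities $w_\star(a)$, unary rule probabilities $w_T(a\to\sigma)$ and binary rule probabilities $w_R(a\to j\,l)$. It has *degree* at most $r$ if, among binary rules of positive probability, each non-terminal is the head of at most $r$, the left child of at most $r$, and the right child of at most $r$.

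Let $G_0$ be any such grammar, let $0<\rho\le1$, and let $q$ be a positive integer. The *$(\rho,q)$-perturbation* $G$ of $G_0$ is obtained as follows, with all random choices independent.

1. Add $\rho/n$ to every start weight.
2. Add a uniform number in $[0,\rho/d]$ to every unary weight.
3. Draw uniform permutations $\pi_1,\pi_1',\dots,\pi_q,\pi_q'$ of $V$. For every $a$ and $i$, add the rule $a\to\pi_i(a)\,\pi'_i(a)$ with weight $\rho/q$.
4. Normalize the start weights, and the rule weights of each non-terminal.

Each of these distributions moves by $O(\rho)$ in total variation. The learner receives independent sentences from the distribution $p$ of $G$ conditioned on termination. We write $Z$ for the probability of termination.

Let $k$ be the least odd integer with $k\ge 7+2\log_d n$. We assume throughout that

$$q\ge C\,k\,(r+k),\qquad \min(n,d)\ge q^{\,C\log k},\tag{1}$$

where $C$ is a sufficiently large absolute constant.

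We write $X\lesssim Y$ if $X\le (d/\rho)^{ck}\,Y$ for an absolute constant $c$. In particular $n\lesssim1$ and $q^{O(k)}\lesssim1$.

### 2.2 PCFG in Normal Form

Let $m_a=\sum_\sigma w_T(a\to\sigma)$ in $G$. The *normal form* of $G$ is the WCFG with weights

$$\boldsymbol b_a(\sigma)=\frac{w_T(a\to\sigma)}{m_a},\qquad A(a,j,l)=w_R(a\to j\,l)\frac{m_jm_l}{m_a},\qquad \alpha(a)=\frac{w_\star(a)m_a}{Z}.$$

The factors $m_a$ cancel along a tree, so this WCFG gives every labeled parse tree its true probability.

By Hoeffding's inequality, all $m_a\ge\rho/12$ except with probability $ne^{-d/8}\le 1/n$. We assume this event from now on. Then all weights are $\lesssim1$, while start weights and weights of added rules are $\gtrsim 1$. The same holds for products of $O(k)$ rule weights.

From here on, *rule* means binary rule. A *derivation* is a tree of rules with any root, whose leaves are non-terminals. Its *frontier* is its sequence of leaves, and its weight is $\alpha(\text{root})$ times the product of its rule weights. Let $P(s)$ be the total weight of derivations with frontier $s$, and put $\boldsymbol b(s)=\boldsymbol b_{s_1}\otimes\cdots\otimes\boldsymbol b_{s_m}$. The vector of probabilities of the sentences of length $m$ is

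$$\boldsymbol p_m=\sum_{s\in V^m}P(s)\,\boldsymbol b(s).\tag{2}$$

At most $n\,q^{O(m)}$ terms are nonzero.

The *rule graph* $\Gamma$ is the bipartite multigraph that joins each rule, by three distinct edges, to its head and its two children. Added rules count as separate rules even if they repeat a triple, and $A(a,j,l)$ is the total weight of the triple. Distances in $\Gamma$ count edges. Let $E^+$ be the set of triples $(a,j,l)$ with $j$ and $l$ within distance 8 of $a$. It contains all rules of $G$.

## 3 PCFG and Interleaved Hankel Matrices

### 3.1 Interleaved Factorizations

A *type* is a pair $\mu=(\ell,i)$ among $(1,1)$, $(2,1)$, $(3,1)$, $(3,2)$. We put $\mu_0=(1,1)$. Write a sentence or frontier of length $2k+\ell$ as $xyz$, with $|x|=|z|=k$, and split it in three:

- its *row* lists the odd positions of $x$ and the odd positions of $z$;
- its *mark* is $y_i$;
- its *column* lists all other positions.

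For $\mu_0$, the row consists of the odd positions of the whole string and the mark is the middle one. Odd-even flattenings were used by Cohen, Sharir and Shashua (2016) to show that hierarchical models have high rank. Here sparsity keeps the rank far below the dimension.

The *interleaved Hankel matrix* $\boldsymbol M_\mu$ holds the probability of each sentence at the entry indexed by (row, mark) and column. All its entries are observable. By (2),

$$\boldsymbol M_\mu=\sum_sP(s)\,\big(\boldsymbol b(\mathrm{row}\,s)\otimes\boldsymbol b_{\mathrm{mark}\,s}\big)\,\boldsymbol b(\mathrm{col}\,s)^\top.\tag{3}$$

Let $\mathcal R$ be the set of rows of frontiers, over all four types. For $t\in\mathcal R$, let $F_\mu(t)$ be the set of marks of frontiers of type $\mu$ with row $t$. A family of vectors is *well conditioned* if it is linearly independent with least singular value $\gtrsim1$. Its dual basis then has norms $\lesssim1$.

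**Lemma 1.** *Fix the permutations. With probability at least $1-1/n$ over the unary noise, $\{\boldsymbol b(t)\}_{t\in S}$ is well conditioned for each of the following sets $S$:*

*(a) the set $\mathcal R$;*

*(b) the set of columns of frontiers of any one type;*

*(c) the set of frontiers of length $m$ of derivations with rules in $E^+$, for $m\in\{2k+1,2k+2\}$;*

*(d) any set $F_\mu(t)\cup F_\mu(t')\cup\{a\}$, with $t,t'\in\mathcal R$ and $a\in V$.*

The proof is in Section A.1.

### 3.2 Isolated Derivations

An added rule is *free* if it lies on no cycle of $\Gamma$ with at most $5k$ rules. A derivation is *clean* if all its rules are free.

A *context* is a derivation with $2k+1$ leaves. Its middle leaf is the *foot*, and the rule just above the foot is the *foot rule*. A context is *special* if leaves $1,2$ form the left subtree of the root, and leaves $k-1,k$ form the sibling of the foot. There are $\mathrm{Cat}_{2k-4}$ special shapes. Put

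$$T=\left\lceil \mathrm{Cat}_{2k-4}\,q^{2k}/2\right\rceil .$$

**Lemma 2.** *With probability $1-O(n^{-2/5})$, the following hold for every $a\in V$.*

*(a) Some free rule has head $a$, and some clean context has root $a$.*

*(b) Fewer than $T/2$ contexts with foot $a$ are not clean.*

*(c) At least $T$ contexts with foot $a$ are clean and special.*

*(d) At most $T/8$ clean contexts with foot $a$ have any given foot rule.*

The proof is in Section A.2. We assume from now on that the conclusions of Lemmas 1 and 2 hold.

A *probe* at $a$ is a derivation with root $a$ of one of two forms: a single free rule, or an arbitrary rule with one child expanded by a free rule. Its marked leaf is the left child of that free rule. For a context $c$ with foot $a$ and a probe $e$ at $a$, let $c[e]$ be the result of attaching $e$ at the foot. We give it the type whose mark is the marked leaf.

**Lemma 3.** *Let $c$ be a clean context with foot $a$.*

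*(a) No other context has the row of $c$. If $c$ is special, no other context has its column.*

*(b) If $c$ is special and $e$ is a probe at $a$, then the frontier of $c[e]$ is the only frontier of its type with its column.*

The proof is in Section A.3.

Recursive rules of $G_0$ can create extra parses when the foot of a clean context is expanded. The next lemma limits their effect. Let $I_a(s)$ be the inside weight of a frontier $s$ from root $a$, so that $P(s)=\sum_a\alpha(a)I_a(s)$.

**Lemma 4.**

*(a) If $a$ and $j$ are at distance more than 4, then for each $\mu$ fewer than $T$ rows $t$ have both $a\in F_{\mu_0}(t)$ and $j\in F_\mu(t)$.*

*(b) For all $a,j,l\in V$ and $u,u'\in V^k$, we have $P(u\,j\,l\,u')\ge A(a,j,l)\,P(u\,a\,u')$. For each triple, equality holds for some $u,u'$ with $P(u\,a\,u')\gtrsim1$.*

*(c) For all $a\in V$ and $s\in V^{2k+1}$, we have $P(s)\ge\alpha(a)I_a(s)$. For each $a$, equality holds for some $s$ with $I_a(s)\gtrsim1$.*

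The proof is in Section A.4. Reading a rule weight as a minimum of ratios over contexts is an idea of Clark and Fijalkow (2020), who apply it to anchor words. We apply it to the hidden distribution $P$, which has to be recovered first.

## 4 Unsupervised Learning of PCFG

Fix $0<\varepsilon<1$ and put $\theta=(\varepsilon\rho^kd^{-k})^{C'}$. The absolute constant $C'$ is chosen much larger than all constants hidden in $\lesssim$, none of which depends on it.

Hats denote estimates. By Hoeffding's inequality, $\lceil\theta^{-27}\rceil$ sentences estimate the probabilities of all strings of length at most $2k+3$ to within $\theta^{13}$, except with probability $1/n$. We assume this event. It gives $\|\hat{\boldsymbol M}_\mu-\boldsymbol M_\mu\|\le\theta^{12}$.

### 4.1 Candidate Emission Vectors

View $\boldsymbol M_{\mu_0}$ as a tensor whose modes are row, mark and column. By Lemma 3, each clean special context is a rank-one direct summand of it. Simultaneous diagonalization (Leurgans et al., 1993) does not apply, because the remaining summand may be singular and arbitrarily ill conditioned. We look instead for drops of rank along a random line, as one does for singular pencils (see Hochstenbach et al., 2019). A resolvent makes the search stable.

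Let $\boldsymbol M^\sigma$ be the slice with mark $\sigma$, let $\eta=\theta^6$, and define for $\boldsymbol x\in\mathbb R^\Sigma$

$$\boldsymbol S_\sigma=\begin{pmatrix}0&\boldsymbol M^\sigma\\ (\boldsymbol M^{\sigma})^\top&0\end{pmatrix},\qquad \boldsymbol S(\boldsymbol x)=\sum_\sigma x_\sigma\boldsymbol S_\sigma,\qquad \boldsymbol R(\boldsymbol x)=\Big(\boldsymbol I+\frac{\mathrm i}{\eta}\boldsymbol S(\boldsymbol x)\Big)^{-1}.$$

Draw $\boldsymbol g$ uniformly from $[0,1]^\Sigma$. For each $\lambda$ in a grid of step $\eta^2$ in $[0,1]$, compute $\hat{\boldsymbol R}=\hat{\boldsymbol R}(\boldsymbol g-\lambda\mathbf 1)$. Find an entry $(i,i')$ of $\hat{\boldsymbol R}\hat{\boldsymbol S}(\mathbf 1)\hat{\boldsymbol R}$ of largest modulus. If it is nonzero, output the *candidate*

$$\boldsymbol b(\sigma)=\mathrm{Re}\,\frac{(\hat{\boldsymbol R}\hat{\boldsymbol S}_\sigma\hat{\boldsymbol R})_{ii'}}{(\hat{\boldsymbol R}\hat{\boldsymbol S}(\mathbf 1)\hat{\boldsymbol R})_{ii'}}.$$

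The coordinates of every candidate sum to one.

**Lemma 5.** *With probability at least $1-1/n$ over $\boldsymbol g$, every $\boldsymbol b_a$ is at distance $\lesssim\theta^6$ from some candidate.*

The proof is in Section A.5.

### 4.2 A Multiplicity Test

Many candidates are spurious. We remove them by counting the rows that support them. For a type $\mu$, a vector $\boldsymbol b$ with $\mathbf 1^\top\boldsymbol b=1$, and a scale $\zeta\in\{\theta,\theta^2\}$, define

$$Q_{\mu,\boldsymbol b}(\boldsymbol z)=\min_{\boldsymbol v}\ \|\hat{\boldsymbol M}_\mu\boldsymbol v-\boldsymbol z\otimes\boldsymbol b\|^2+\zeta^8\|\boldsymbol v\|^2.$$

This is a quadratic form in $\boldsymbol z$, computable by one matrix inversion. A list of one or two pairs $(\mu,\boldsymbol b)$ *passes at scale $\zeta$* if the sum of their forms has at least $T$ eigenvalues that are at most $\zeta^4$.

Say that $(t,a)$ is *exposed* in type $\mu$ if some frontier $s$ with row $t$, mark $a$ and $P(s)\gtrsim\theta$ is the only frontier of that type with its column.

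**Lemma 6.**

*(a) Suppose that each pair $(\mu,\boldsymbol b)$ in the list has an associated $a\in V$ with $\|\boldsymbol b-\boldsymbol b_a\|\lesssim\zeta^3$. Suppose also that there are $T$ rows $t$ such that, for every pair, $(t,a)$ is exposed in type $\mu$. Then the list passes.*

*(b) If the list passes, then there are $T$ rows $t\in\mathcal R$ such that, for every pair, $\boldsymbol b$ is at distance $\lesssim\zeta^2$ from $\mathrm{span}\{\boldsymbol b_a:a\in F_\mu(t)\}$.*

The proof is in Section A.6.

### 4.3 The Algorithm

1. **Non-terminals.** Keep the candidates $\boldsymbol b$ for which $(\mu_0,\boldsymbol b)$ passes at scale $\theta^2$. Choose a maximal subset with pairwise distances at least $\theta$. Its elements $\hat{\boldsymbol b}_a$ define the non-terminals.

2. **Possible rules.** Put $j$ in $\mathcal N(a)$ if the list $(\mu_0,\hat{\boldsymbol b}_a),(\mu,\hat{\boldsymbol b}_j)$ passes at scale $\theta$ for some $\mu$. Let $\hat E$ be the set of triples $(a,j,l)$ such that $\mathcal N(a)$ meets both $\mathcal N(j)$ and $\mathcal N(l)$.

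3. **Frontier probabilities.** For $m\in\{2k+1,2k+2\}$, list the frontiers $s$ of length $m$ of derivations with rules in $\hat E$. Find the coefficients $\hat P(s)$ that minimize $\|\hat{\boldsymbol p}_m-\sum_s\hat P(s)\hat{\boldsymbol b}(s)\|$. Set $\hat P=0$ elsewhere.

4. **Weights.** Set $\hat A=0$ outside $\hat E$. With $u,u'\in V^k$ and $s\in V^{2k+1}$, set
$$\hat A(a,j,l)=\min_{\hat P(uau')\ge\theta^{1/2}}\frac{\hat P(u\,j\,l\,u')}{\hat P(u\,a\,u')}\ \text{ on }\hat E,\qquad \hat\alpha(a)=\min_{\hat I_a(s)\ge\theta^{1/4}}\frac{\hat P(s)}{\hat I_a(s)},$$
where $\hat I_a$ is computed from $\hat A$.

**Theorem 1.** *Let $G_0$ be any PCFG of degree at most $r$, with $n$ non-terminals and $d$ symbols. Assume (1), and let $G$ be its $(\rho,q)$-perturbation. Given $n,q,\rho,\varepsilon$ and unparsed sentences from $G$, the algorithm uses*

$$(d/\rho)^{O(1+\log_dn)}\,\varepsilon^{-O(1)}$$

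*sentences and operations. With probability $1-O(n^{-2/5})$ over the perturbation, the sample and $\boldsymbol g$, it outputs a WCFG with exactly $n$ non-terminals whose weights, after renaming the non-terminals, are all within $\varepsilon$ of those of the normal form of $G$.*

*If $\rho\ge d^{-c}$, the cost is $(nd)^{O(1+c)}\varepsilon^{-O(1)}$.*

The proof is in Section A.7.

## 5 Consequences

### 5.1 Range of Parameters

Let $d=n^{\delta}$ for a fixed $\delta>0$. Then $k$ is constant, and for large $n$ condition (1) holds with $q=O(r)$ for all $r$ up to a small power of $n$. The cost is polynomial in $n$, $1/\rho$ and $1/\varepsilon$.

At the other extreme, let $r=O(\log n)$ and $q=\Theta(\log^2n)$. Condition (1) then holds for large $n$ once $d\ge\exp(c(\log\log n)^2)$, with $c$ a large constant. The cost is still polynomial when $\rho\ge d^{-O(1)}$.

In both cases every string has a parse of every shape under $G$, so the support of $p$ carries no information. Some assumption such as smoothing is needed. The unperturbed class contains unidentifiable grammars, as well as the noisy parity automata of Kearns et al. (1994).

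### 5.2 Parse Trees and Hankel Completion

The algorithm reads only sentences of length $O(1+\log_dn)$, but its output is accurate on longer ones. Undo the normal form in the output, using the true $m_a$. The start weights and the rule weights of each non-terminal then have $\ell_1$ error at most $\delta=O((n^2+d)\varepsilon/\rho^2)$. A parse tree with at most $L$ leaves is built by at most $2L$ choices, and $1/Z\le12/\rho$. The total $\ell_1$ error on such trees is therefore at most

$$(12/\rho)\big((1+\delta)^{2L}-1\big).$$

This can be made small at a cost polynomial in $L$. Each entry of the inside-outside Hankel matrix of Bailly et al. (2013) is the probability of a set of parse trees. Under the hypotheses of Theorem 1, the bound thus covers all its unobserved entries up to length $L$.

### 5.3 Frequently Used Non-terminals

Suppose that only the number of rules per head is bounded by $r$. Such a grammar has an equivalent one with at most $3n$ non-terminals and degree at most $16r$.

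To see this, let $N_{ja}$ count the occurrences of $j$ as a child in rules with head $a$. Solve $\boldsymbol x=\mathbf 1+\boldsymbol N\boldsymbol x/(8r)$. The columns of $\boldsymbol N$ sum to at most $2r$, so $\boldsymbol x\ge\mathbf 1$ and $\|\boldsymbol x\|_1\le4n/3$. Make $\lceil x_a\rceil\le2x_a$ copies of each $a$, each with the rules of $a$. Now $j$ occurs as a child at most $16r\,x_j$ times, and we spread these occurrences evenly over its copies. Subject to (1), Theorem 1 applies to the perturbation of the split grammar.

## 6 Conclusions

Under the size condition (1), every sparse PCFG becomes recoverable from plain sentences after a small random perturbation of its weights and rules. The cost is polynomial for perturbations inverse polynomial in the alphabet size, even when non-terminals vastly outnumber symbols. For this class, the result provides the polynomial method with identifiability that Bailly et al. (2013) asked for.

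It remains open whether perturbing the weights alone is enough, and whether the guarantee extends to dense grammars or to alphabets of constant size.

## A Proofs

### A.1 Proof of Lemma 1

We first bound the overlaps between sequences in $S$. We then decouple by splitting the alphabet, following Bhaskara et al. (2019, Theorem 2.2). Their statement is for constant order and Gaussian noise, so we give a full argument.

**Overlaps.** Consider derivations with rules in $E^+$ and $m\le2k+3$ leaves. Let $J$ be a set of positions that meets every four consecutive positions. We claim that, for some $K=q^{O(\log k)}$, every $I\subsetneq J$ and every labeling of $J\setminus I$, at most $K^{|I|}$ labelings of $I$ occur with it in a frontier.

Call a node active if its subtree contains a leaf in $J$. From an active node, descend to an active child, choosing the one with fewer leaves if both are active. There are at most $\log_2m$ steps with a choice. During a run of steps without a choice, the leaves dropped on each side form an interval that misses $J$, so the run has at most six steps. Hence every active node is within $h=7(\log_2m+1)$ steps of a leaf in $J$.

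The active nodes form a connected subtree. So the graph on $J$ that joins leaves at tree distance at most $2h+1$ is connected. We can therefore order $I$ so that each position is joined to an earlier one or to one in $J\setminus I$. At each step there are at most $m^2$ choices for this pair of positions. There are $q^{O(h)}$ choices for the new label, since it is within distance $8(2h+1)$ of the old one in $\Gamma$. This proves the claim. It also shows that $J$ has at most $nK^{|J|}$ labelings in all.

Rows, columns and whole frontiers are all indexed by such sets $J$. After replacing $K$ by $3K$, the bounds also hold for $\mathcal R$, which is a union over three lengths. Taking $J$ to be the row together with the mark gives $|F_\mu(t)|\le K$. By (1), $K\le d^{1/4}$ and $2k+3\le d^{1/8}$.

**Decoupling.** Let $S\subseteq V^\kappa$ be as in (a), (b) or (c), so that $k-1\le\kappa\le2k+2$. Let $\boldsymbol f_a$ be the vector of unary weights before normalization. Then $\boldsymbol b_a=\boldsymbol f_a/\|\boldsymbol f_a\|_1$ and $\|\boldsymbol f_a\|_1\le2$.

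Choose disjoint sets $\Sigma_1,\dots,\Sigma_\kappa\subseteq\Sigma$ of size $d'=\lfloor d/\kappa\rfloor$, and restrict the $i$-th tensor factor to $\Sigma_i$. This can only decrease distances.

Fix $t\in S$ and put $\boldsymbol x_i=\boldsymbol f_{t_i}|_{\Sigma_i}$. If $t'\ne t$ differs from $t$ exactly on $I$, its restricted vector lies in

$$W_{t'}=\bigotimes_{i\in I}\mathrm{span}(\boldsymbol f_{t_i'}|_{\Sigma_i})\ \otimes\ \bigotimes_{i\notin I}\mathbb R^{\Sigma_i}.$$

These spaces are independent of $\boldsymbol x_1,\dots,\boldsymbol x_\kappa$. Since $K/d'\le d^{-1/2}$ and $\kappa\ge6+2\log_dn$, their dimensions sum to at most

$$d'^{\,\kappa}\Big((1+K/d')^\kappa-1+n(K/d')^\kappa\Big)<d'^{\,\kappa}.$$

Choose $\boldsymbol u$ orthogonal to all of them, with $\|\boldsymbol u\|_\infty=1$, independently of the $\boldsymbol x_i$.

A real random variable $Y$ with density at most $D$ has $\mathbb E|Y|^{-1/2}\le3\sqrt D$. For fixed $\boldsymbol w\neq0$, the density of $\langle\boldsymbol w,\boldsymbol x_i\rangle$ is at most $d/(\rho\|\boldsymbol w\|_\infty)$. Contract $\boldsymbol u$ with one $\boldsymbol x_i$ at a time, each time applying this bound to a fiber through the largest entry. We obtain

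$$\mathbb E\,|\langle\boldsymbol u,\boldsymbol x_1\otimes\cdots\otimes\boldsymbol x_\kappa\rangle|^{-1/2}\le(9d/\rho)^{\kappa/2}.$$

In case (d) the same bound holds with $\kappa=1$, by taking $\boldsymbol u$ orthogonal to the at most $2K<d$ other vectors.

There are $\lesssim1$ pairs $(S,t)$, and $\|\boldsymbol u\|\lesssim1$. By Markov's inequality and a union bound, with probability $1-1/n$ every $\boldsymbol b(t)$ is at distance $\gtrsim1$ from the span of the rest of its family. The least singular value is at least the least such distance divided by $\sqrt{|S|}$. □

### A.2 Proof of Lemma 2

We first show that, with the stated probability, at most $11k$ added rules within distance $5k$ of any $a$ fail to be free. This adapts the standard fact that small balls in a random regular graph contain at most one cycle (see Bordenave, 2020). Here the graph $\Gamma_0$ of the original rules may have many cycles of its own.

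**Exploration.** Fix $a$ and put $R=10k$. Process the non-terminals within distance $R$ of $a$ in $\Gamma$, in order of distance. At each one, reveal all incident added rules that are not yet revealed. The two other ends of a newly revealed rule are called *seeds*, and $a$ is the initial seed. Seeds are counted with repetition.

By (1), the number of seeds and the size of any ball of radius $6R$ are at most $q^{O(k)}\le n^{1/10}$. Given the past, each new seed is uniform over at least $n/2$ values. Call it a *collision* if it is within $\Gamma_0$-distance $6R$ of an earlier seed. This has conditional probability at most $2n^{-4/5}$. Two collisions therefore occur with probability at most $4n^{-7/5}$. After a union bound over $a$, we may assume that there is at most one.

**An auxiliary tree.** Assign to each processed non-terminal $u$ a seed $s(u)$, using a shortest path from $a$ to $u$. If the path has no added rule, take the initial seed. Otherwise take the end through which the path leaves its last added rule. This end is a seed, because the rule was revealed from a non-terminal strictly closer to $a$. In both cases $s(u)$ is within $\Gamma_0$-distance $R$ of $u$.

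Join each rule revealed from $u$ to $s(u)$ and to its two new seeds. This gives a tree whose edges correspond to the edges of the revealed rules. A path from its root has at most $R/2+1$ rules, since they are revealed at strictly increasing even distances.

Call two distinct seeds close if they are within $\Gamma_0$-distance $3R$. The later seed of a close pair is a collision. Two earlier seeds close to it would create a second collision. So there is at most one close pair. Identifying this pair, if it exists, leaves a graph with at most one cycle, and that cycle has at most $R+2\le11k$ rules.

Now take a cycle of $\Gamma$ with at most $5k$ rules, through an added rule within distance $5k$ of $a$. It lies within distance $R$ of $a$, so its added rules are revealed. Between consecutive added rules it follows a path of length at most $R$ in $\Gamma_0$, so the corresponding seeds are equal or close. The cycle thus maps to a closed walk without repeated edges, which must be the unique cycle found above. This proves the bound $11k$.

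**Counting contexts.** Since $q>11k$, we can build a context from root $a$ downwards using free rules only. This gives (a).

Next fix a shape and build a context outwards from its foot $a$. Each of the $2k$ steps offers exactly $q$ added rules, of which at most $11k$ are not free, and at most $r$ original rules. So the number of contexts of this shape that are not clean is at most

$$(q+r)^{2k}-q^{2k}+22k^2q^{2k-1}\le q^{2k}/2000,$$

by (1). Since $\mathrm{Cat}_{2k}\le256\,\mathrm{Cat}_{2k-4}$, this gives (b) and (c). Fixing the foot rule leaves at most $\mathrm{Cat}_{2k}\,q^{2k-1}\le512\,T/q\le T/8$ clean contexts, which is (d). □

### A.3 Proof of Lemma 3

Regard a derivation as a tree with non-terminal nodes and rule nodes. It maps to $\Gamma$, and its paths map to non-backtracking walks. All subgraphs of $\Gamma$ used here and in Section A.4 have at most $4k+4\le5k$ rules. In them, every edge of a free rule is a bridge.

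We use three facts about derivations with at most $2k+2$ rules.

**(F1)** *A clean derivation maps injectively to $\Gamma$. Hence it repeats no rule and is determined by its set of rules.*

Indeed, all edges of its image are bridges, so the image is a tree. In a tree, non-backtracking walks are simple.

Say that a set $J$ of leaves *pins* a derivation if every rule lies on a path between two leaves of $J$.

**(F2)** *If $J$ pins a clean derivation $c$, then any derivation $D$ that contains the labels of $J$ uses all rules of $c$. If $D$ has as many rules as $c$, then $D=c$.*

The image of $D$ connects these labels, so it contains the bridges between them. The last statement follows from (F1).

**(F3)** *Let $c$ be a clean context with foot $a$. Suppose that $D$ uses all rules of $c$, and that all but at most one of its rule occurrences are accounted for by a set of distinct free rules containing those of $c$. Then $D$ uses the foot rule exactly once.*

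Otherwise the one remaining occurrence repeats the foot rule. Then $D$ is clean, contradicting (F1).

In the situation of (F3), the edge from $a$ to the foot rule is a bridge. Call the side containing $a$ the *lower side*. Cutting $D$ at this edge leaves a subtree $e'$ with root $a$, which consists of exactly the nodes mapped to the lower side. All rules of $c$ occur in the rest of $D$.

**Part (a).** The row pins every context. The two subtrees of the root contain leaves $1$ and $2k+1$ respectively. Any other rule has an odd leaf below it, and leaf $1$ or $2k+1$ outside its span.

The column pins a special context. The root rule and the rule above leaves $1,2$ lie between leaves $2$ and $4$. Any other rule has leaf $2$ outside its span and an even leaf below it. If that even leaf is the foot, then leaf $k-1$ is also below it. Now (a) follows from (F2).

**Part (b).** If $e$ is a single free rule, then $c[e]$ is clean and pinned by its column, so (F2) applies.

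Otherwise $e$ consists of a rule $\gamma$ with head $a$ and children $j,l$ in some order, and a free rule $\gamma'=(j\to j_1j_2)$. These two rules are distinct from each other and from those of $c$:

- $\gamma$ is not in $c$, because $a$ occurs in $c$ only as the foot;
- $\gamma'\ne\gamma$, because otherwise $\gamma'$ would have two edges to $j$;
- $\gamma'$ is not in $c$, because otherwise $\gamma$ and the path from $a$ to $j$ in $c$ would form a cycle.

Let $D$ have the same length and column as $c[e]$, and work in the union of their images. By (F2), $D$ uses all rules of $c$. It also uses $\gamma'$, because the bridge from $\gamma'$ to $j_2$ separates two column labels. As $D$ has $2k+2$ rules, (F3) applies.

The probe $e$ lies on the lower side. So $e'$ contains $\gamma'$ and the column leaf labeled $l$. That leaf is not below an occurrence of $\gamma'$, since the path to it from the lowest such occurrence would, together with $\gamma$, close a cycle through $\gamma'$.

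Since $e'$ has at most two rules, it consists of one rule whose children are this leaf and the head of $\gamma'$. The rest of $D$ has exactly the rules of $c$, so it equals $c$. The position of $l$ is fixed by the column. Hence $D$ has the frontier of $c[e]$. □

### A.4 Proof of Lemma 4

Say that a free rule *leads from $a$ to $j$* if it is the first rule on a simple path from $a$ to $j$ with at most $2k+2$ rules. At most one free rule does so. Two such paths with different first rules would put a first edge on a cycle with at most $4k+4$ rules.

**Part (a).** Each row in question is the row of a context $c$ with foot $a$. Fewer than $T/2$ of these contexts are not clean.

Suppose $c$ is clean, and let $D$ be a derivation of type $\mu$ with the same row and with mark $j$. By (F2), $D$ uses all rules of $c$ and at most two others. A simple path from $a$ to $j$ in the image of $D$ has at least three rules, so it meets a rule of $c$. It must then cross the bridge at the foot, and so it starts with the foot rule. Thus the foot rule is the unique free rule leading from $a$ to $j$. By Lemma 2(d), at most $T/8$ clean contexts qualify.

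**Part (b).** Expanding the middle leaf of each derivation of $u\,a\,u'$ gives the inequality.

For equality, use Lemma 2(c,d) to choose a clean context $c$ with foot $a$ whose foot rule leads from $a$ to neither $j$ nor $l$. Let $u\,a\,u'$ be its frontier. By Lemma 3(a), $P(u\,a\,u')$ is the weight of $c$, which is $\gtrsim1$.

Let $D$ derive $u\,j\,l\,u'$. It has $2k+1$ rules and uses those of $c$, so (F3) applies. By the choice of $c$, both $j$ and $l$ are on the lower side. Hence $e'$ contains the two middle leaves. It is a single rule $a\to j\,l$, and the rest of $D$ is $c$. This proves equality.

**Part (c).** The inequality is immediate. For equality, take the frontier of a clean context with root $a$. By Lemma 3(a) it has no other derivation. □

### A.5 Proof of Lemma 5

Fix $a$. Put $\boldsymbol x=\boldsymbol g-\langle\boldsymbol g,\boldsymbol b_a\rangle\mathbf 1$, so that $\langle\boldsymbol x,\boldsymbol b_a\rangle=0$, and let $\boldsymbol R=\boldsymbol R(\boldsymbol x)$. Since $\boldsymbol S(\boldsymbol x)$ is real symmetric, $\boldsymbol R^\top=\boldsymbol R$ and $\|\boldsymbol R\|\le1$. Differentiation gives

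$$\frac{\partial\boldsymbol R}{\partial g_\sigma}=-\frac{\mathrm i}{\eta}\,\boldsymbol R\big(\boldsymbol S_\sigma-\boldsymbol b_a(\sigma)\boldsymbol S(\mathbf 1)\big)\boldsymbol R .$$

Let $N\lesssim1$ be the dimension of $\boldsymbol R$. As a function of $g_\sigma$, the real or imaginary part of an entry of $\boldsymbol R$ is rational of degree at most $2N$, with values in $[-1,1]$. Unless it is constant, it takes each value at most $2N$ times. So its total variation is at most $4N$.

It follows that each entry of $\partial\boldsymbol R/\partial g_\sigma$ has expected modulus at most $8N$. By Markov's inequality and a union bound, with probability $1-1/n$ we have, for all $a$ and $\sigma$,

$$\|\boldsymbol R\boldsymbol S_\sigma\boldsymbol R-\boldsymbol b_a(\sigma)\,\boldsymbol R\boldsymbol S(\mathbf 1)\boldsymbol R\|\lesssim\eta.\tag{4}$$

Let $s$ be the frontier of a clean special context with foot $a$. Let $\boldsymbol u$ and $\boldsymbol v$ be the dual vectors of its row and its column in the families of Lemma 1(a,b). By (3) and Lemma 3(a),

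$$\boldsymbol M^\sigma\boldsymbol v=P(s)\boldsymbol b_a(\sigma)\,\boldsymbol b(\mathrm{row}\,s),\qquad (\boldsymbol M^{\sigma})^\top\boldsymbol u=P(s)\boldsymbol b_a(\sigma)\,\boldsymbol b(\mathrm{col}\,s).$$

Thus $(\boldsymbol u,0)$ and $(0,\boldsymbol v)$ lie in the kernel of $\boldsymbol S(\boldsymbol x)$ and are fixed by $\boldsymbol R$. Consequently

$$(\boldsymbol u,0)^\top\boldsymbol R\boldsymbol S(\mathbf 1)\boldsymbol R\,(0,\boldsymbol v)=P(s)\gtrsim1.$$

So the largest entry of $\boldsymbol R\boldsymbol S(\mathbf 1)\boldsymbol R$ has modulus $\gtrsim1$.

Take the grid point $\lambda$ nearest to $\langle\boldsymbol g,\boldsymbol b_a\rangle\in[0,1]$. Then $\|\hat{\boldsymbol S}(\boldsymbol g-\lambda\mathbf 1)-\boldsymbol S(\boldsymbol x)\|\lesssim\eta^2$, and the resolvent identity gives $\|\hat{\boldsymbol R}-\boldsymbol R\|\lesssim\eta$. Both (4) and the lower bound therefore hold for the estimated matrices. Dividing by the largest entry proves the lemma. □

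### A.6 Proof of Lemma 6

**Part (a).** The vectors $\boldsymbol b(t)$ of the $T$ rows span a space of dimension $T$. A unit vector in it is $\boldsymbol z=\sum_tz_t\boldsymbol b(t)$ with $|z_t|\lesssim1$.

Fix a pair in the list. Let $s_t$ be the frontier that exposes $(t,a)$, and let $\boldsymbol v_t$ be the dual vector of its column. By (3), the vector $\boldsymbol v=\sum_tz_t\boldsymbol v_t/P(s_t)$ satisfies $\boldsymbol M_\mu\boldsymbol v=\boldsymbol z\otimes\boldsymbol b_a$ and $\|\boldsymbol v\|\lesssim1/\theta$. Hence

$$Q_{\mu,\boldsymbol b}(\boldsymbol z)^{1/2}\lesssim\theta^{11}+\zeta^3+\zeta^4/\theta\lesssim\zeta^3.$$

The sum of the forms is thus at most $\zeta^4$ on the unit sphere of a $T$-dimensional space, and the list passes.

**Part (b).** Let $U$ be a $T$-dimensional space on whose unit sphere the sum of the forms is at most $\zeta^4$. For a unit $\boldsymbol z\in U$ and each pair, the minimizing $\boldsymbol v$ has $\|\boldsymbol v\|\le\zeta^{-2}$. Since $\theta^{12}\le\zeta^4$, we get

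$$\|\boldsymbol M_\mu\boldsymbol v-\boldsymbol z\otimes\boldsymbol b\|\le2\zeta^2.\tag{5}$$

By (3), $\boldsymbol M_\mu\boldsymbol v=\sum_{t\in\mathcal R}\boldsymbol b(t)\otimes\boldsymbol y_t$, with $\boldsymbol y_t\in\mathrm{span}\{\boldsymbol b_a:a\in F_\mu(t)\}$.

Let $\{\boldsymbol u_t\}$ be the dual basis of $\{\boldsymbol b(t)\}_{t\in\mathcal R}$. Summing over the mark in (5) shows that $\boldsymbol z$ is at distance $\lesssim\zeta^2$ from the span of this family. Hence $\max_t|\langle\boldsymbol u_t,\boldsymbol z\rangle|\gtrsim1$ for every unit $\boldsymbol z\in U$.

Order the functionals $\boldsymbol u_t|_U$ by decreasing norm, and apply this bound to a unit $\boldsymbol z$ annihilated by the first $T-1$. It follows that each of the first $T$ has norm $\gtrsim1$.

For each of these $T$ rows, choose a unit $\boldsymbol z\in U$ with $|\langle\boldsymbol u_t,\boldsymbol z\rangle|\gtrsim1$. Contracting (5) with $\boldsymbol u_t$ gives $\|\boldsymbol y_t-\langle\boldsymbol u_t,\boldsymbol z\rangle\boldsymbol b\|\lesssim\zeta^2$ for every pair, as required. □

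### A.7 Proof of Theorem 1

The events assumed so far, together with that of Lemma 5, have joint probability $1-O(n^{-2/5})$.

**Step 1.** By Lemmas 2(c) and 3(a), each $a$ has $T$ distinct rows $t$ with $(t,a)$ exposed in type $\mu_0$. So the candidate given by Lemma 5 passes at scale $\theta^2$.

Conversely, let $\boldsymbol b$ pass, and take the $T$ rows given by Lemma 6(b). For each of them, expand $\boldsymbol b$ over the vectors indexed by $F_{\mu_0}(t)$, with error $\lesssim\theta^4$. In the first expansion the coefficients sum to nearly one, so some $a$ has coefficient $\gtrsim1$. Subtracting expansions and using Lemma 1(d) shows that $a\in F_{\mu_0}(t)$ for all $T$ rows.

By Lemma 2(b), one of these rows belongs to a clean context with foot $a$. For this row $F_{\mu_0}(t)=\{a\}$, by Lemma 3(a). Since $\boldsymbol b$ and $\boldsymbol b_a$ both sum to one, $\|\boldsymbol b-\boldsymbol b_a\|\lesssim\theta^4$.

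Lemma 1(d), applied to such a row, also shows that the vectors of distinct non-terminals are at distance $\gtrsim1$. Step 1 therefore returns exactly one $\hat{\boldsymbol b}_a$ for each $a$, with error $\lesssim\theta^4$.

**Step 2.** Let $j\in\mathcal N(a)$. Lemmas 6(b) and 1(d) give $T$ rows with $a\in F_{\mu_0}(t)$ and $j\in F_\mu(t)$. By Lemma 4(a), $j$ is within distance 4 of $a$. Thus $\hat E\subseteq E^+$.

Now let $A(a,j,l)\ge\theta$, and choose a free rule $j\to j_1j_2$. It is a probe at $j$. Attached below $a\to j\,l$, it also gives a probe at $a$. Both probes have mark $j_1$. Attaching them to clean special contexts gives frontiers of probability $\gtrsim\theta$. By Lemmas 2(c), 3 and 6(a), $j_1\in\mathcal N(j)\cap\mathcal N(a)$. The same argument applies to $l$. So $\hat E$ contains every triple of weight at least $\theta$.

**Step 3.** Every derivation of an unlisted frontier uses a triple of weight less than $\theta$. Unlisted frontiers therefore have total probability $\lesssim\theta$. By (2), the true coefficients leave a residual $\lesssim\theta$ in the least squares problem.

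The listed vectors $\hat{\boldsymbol b}(s)$ are well conditioned, by Lemma 1(c) and the error bound of Step 1. Hence $|\hat P(s)-P(s)|\lesssim\theta$ for all $s$ of length $2k+1$ or $2k+2$.

**Step 4.** By Lemma 4(b), each ratio in the definition of $\hat A(a,j,l)$ is at least $A(a,j,l)$ up to an error $\lesssim\theta^{1/2}$, and one of them equals it up to an error $\lesssim\theta$. Outside $\hat E$ the true weights are less than $\theta$. So $|\hat A-A|\lesssim\theta^{1/2}$ everywhere.

Both $A$ and $\hat A$ are supported on $E^+$, so each inside weight is a sum of $q^{O(k)}$ products of $2k$ weights. It follows that $|\hat I_a(s)-I_a(s)|\lesssim\theta^{1/2}$. Lemma 4(c) now gives $|\hat\alpha(a)-\alpha(a)|\lesssim\theta^{1/4}$ in the same way. For $C'$ large, all errors are at most $\varepsilon$.

**Cost.** There are $O(\theta^{-12})$ candidates, all matrices have dimension $d^{O(k)}$, and Steps 3 and 4 range over $nq^{O(k)}$ derivations. Eigenvalues below a threshold can be counted by symmetric Gaussian elimination. The total is $\theta^{-O(1)}$, and we stop the algorithm if it exceeds this bound. Finally, $k\le9+2\log_dn$ gives $d^k\le d^9n^2$, which yields the last statement of the theorem. □

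## References

R. Bailly, X. Carreras, F. M. Luque, and A. Quattoni. 2013. Unsupervised spectral learning of WCFG as low-rank matrix completion. In *Proceedings of EMNLP*.

J. K. Baker. 1979. Trainable grammars for speech recognition. In *Speech Communication Papers for the 97th Meeting of the Acoustical Society of America*.

A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan. 2019. Smoothed analysis in unsupervised learning via decoupling. In *Proceedings of FOCS*. arXiv:1811.12361.

C. Bordenave. 2020. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. *Annales Scientifiques de l'École Normale Supérieure*, 53(6).

A. Clark and N. Fijalkow. 2020. Consistent unsupervised estimators for anchored PCFGs. *Transactions of the ACL*, 8.

N. Cohen, O. Sharir, and A. Shashua. 2016. On the expressive power of deep learning: A tensor analysis. In *Proceedings of COLT*.

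S. B. Cohen and N. A. Smith. 2012. Empirical risk minimization for probabilistic grammars: Sample complexity and hardness of learning. *Computational Linguistics*, 38(3).

S. B. Cohen, K. Stratos, M. Collins, D. P. Foster, and L. Ungar. 2012. Spectral learning of latent-variable PCFGs. In *Proceedings of ACL*.

M. E. Hochstenbach, C. Mehl, and B. Plestenjak. 2019. Solving singular generalized eigenvalue problems by a rank-completing perturbation. *SIAM Journal on Matrix Analysis and Applications*, 40(3).

D. Hsu, S. M. Kakade, and P. Liang. 2012. Identifiability and unmixing of latent parse trees. In *Advances in NIPS 25*. arXiv:1206.3137.

D. Hsu, S. M. Kakade, and T. Zhang. 2009. A spectral algorithm for learning hidden Markov models. In *Proceedings of COLT*.

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. 1994. On the learnability of discrete distributions. In *Proceedings of STOC*.

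D. J. Korchinski, A. Favero, and M. Wyart. 2026. Learn from your own latents and not from tokens: A sample-complexity theory. arXiv:2605.27734.

K. Lari and S. J. Young. 1990. The estimation of stochastic context-free grammars using the inside-outside algorithm. *Computer Speech and Language*, 4(1).

S. E. Leurgans, R. T. Ross, and R. B. Abel. 1993. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*, 14(4).

J. T. Parley, F. Cagnetta, and M. Wyart. 2026. Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065.

Y. Ren, Y. Dandi, F. Krzakala, and J. D. Lee. 2026. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. 2017. Learning overcomplete HMMs. In *Advances in NIPS 30*. arXiv:1711.02309.

D. A. Spielman and S.-H. Teng. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3).
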